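\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Av}{\mathbb{A}}

\begin{document}

\title{\bf A Direct Proof of Asymptotic Normality of the TMLE When Outcomes Depend on the Proportion Exposed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When each subject's outcome depends on the proportion of the sample that is exposed, no two observations need be independent. Miles, Petersen and van der Laan showed that the ordinary targeted maximum likelihood estimator is nevertheless asymptotically normal for effects at the observed proportion. Their proof rests on a functional central limit theorem under random entropy conditions. We give a short, self-contained proof of the same result that uses no weak convergence of processes. If the propensity score is fitted from covariates and exposures, the proof consists of an identity, a characteristic function calculation and a variance calculation. With bounded weights, four of the seven original conditions can then be dropped. If the propensity fit also uses the outcomes, the same variance calculation applies to a second copy of the outcomes, and is transferred back by swapping the two copies.
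\end{abstract}

\section{Introduction}

An exposure may become more or less effective as it is shared among more subjects. The stratified interference assumption of Hudgens and Halloran (2008) describes this by letting an outcome depend on other subjects' exposures through their average. Liu and Hudgens (2014) developed large-sample theory under this assumption for randomized experiments. Miles, Petersen and van der Laan (2017), henceforth MPL, treated an observational study of a single group. Their main result, Theorem 3 of that paper, is that the targeted maximum likelihood estimator (TMLE) designed for independent data remains consistent and asymptotically normal.

MPL reduce the estimation error to a weighted sum of outcome residuals, which they regard as a process indexed by all candidate propensity scores. They obtain its conditional convergence to a Gaussian process from Theorem 2.11.1 of van der Vaart and Wellner (1996), a functional central limit theorem in the line of Alexander (1987), and then integrate out the conditioning. Most of the work lies inside the cited theorem. We know of no other proof of their result.

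In this paper, we study the sum at only two propensity scores, the fitted one and the true one. Given covariates and exposures, an ordinary propensity fit is a constant, while the residuals are independent and centered. The difference between the two sums is therefore controlled by its variance. MPL do not exclude propensity fits that use the outcomes, so we cover these as well, by one further step.

The closest precedent for this reasoning is the analysis of residual balancing by Athey, Imbens and Wager (2018), whose weights are also computed without the outcomes. Their setting differs from ours in that (i) it has a linear outcome model and no interference, and (ii) the weights need not estimate inverse propensities. Our other devices are classical. The error decomposition is that of MPL, and the characteristic function calculation is that of McLeish (1974). The further step uses the second sample of Vapnik and Chervonenkis (1971), a second-moment form of Le Cam's square root trick (see Gin\'e and Zinn, 1984), and chaining (Dudley, 1967). Our contribution is to arrange these into a short proof, and we derive each of them in the form needed.

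\section{The Model \& Target Parameter}

\subsection{The Statistical Model}

Subject $i\in\{1,\ldots,n\}$ has covariates $W_i$, a binary exposure $A_i$ and a bounded outcome $Y_i$. The pairs $(W_i,A_i)$ are i.i.d. Let $\bar A$ be the proportion exposed, $k_n$ an arbitrary function, and
\[
\gamma_n\equiv(W^n,A^n),\qquad \theta_n\equiv\{W^n,k_n(\bar A)\}.
\]
In the model $\mathcal M_{si}$ of MPL, the outcomes are independent given $\gamma_n$, and $Y_i$ has conditional density $q_{Y,0}\{\cdot\mid W_i,A_i,k_n(\bar A)\}$ with mean $\bar Q_0\{W_i,A_i,k_n(\bar A)\}$. Any independent randomness used in fitting, such as the choice of cross-validation folds, is included in $\gamma_n$. For $a\in\{0,1\}$, write
\[
Q_i(a)\equiv\bar Q_0\{W_i,a,k_n(\bar A)\},\qquad g_{0,i}(a)\equiv\Pr(A_i=a\mid\theta_n).
\]

\subsection{Interventions and the estimand}

Let $g_i^*(a)=g^*_{\theta_n}(a\mid W_i)$ be the known probability that a hypothetical intervention gives exposure $a$ to subject $i$. It may depend on all of $\theta_n$. The estimand, which MPL denote by $\Psi^{g^*\!,\bar A}(\bar Q_0)$, is
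\[
\psi\equiv\frac1n\sum_{i,a}g_i^*(a)Q_i(a).
\]
Under their structural model, $\psi$ is the mean counterfactual outcome given the covariates, with the proportion exposed held at its observed value. Contrasts of such parameters are direct effects, or overall effects of reallocating the observed number of exposures. This interpretation plays no part in the proof.

\section{Estimation \& Inference}

For a candidate propensity score $g$, with values $g_i(a)=g(a\mid W_i)$, define
\[
h_i(g)\equiv\frac{g_i^*(A_i)}{g_i(A_i)},\qquad Z_i(g)\equiv n^{-1/2}h_i(g)\{Y_i-Q_i(A_i)\}.
\]
Candidates are positive wherever $g^*$ is, and a ratio with numerator zero is zero. Let $\hat g$ be the fitted propensity score and $\hat Q$ the targeted outcome regression. All that we need to know about the TMLE $\hat\psi$ is that
\begin{equation}\label{tmle}
\hat\psi=\frac1n\sum_{i,a}g_i^*(a)\hat Q_i(a),\qquad
\frac1n\sum_i h_i(\hat g)\{Y_i-\hat Q_i(A_i)\}=0.
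\end{equation}
We call $\hat g$ \emph{outcome-free} if it is a function of $\gamma_n$. Every regression of exposures on covariates is outcome-free, however adaptive it is. Examples are the logistic, probit and super learner fits used by MPL.

The conditions of MPL are listed in Appendix A, with their original numbering and with the conventions that their proof uses. The following is their Theorem 3, together with two small refinements.

\begin{theorem}
Under $\mathcal M_{si}$ and the conditions of Appendix A, $\hat\psi-\psi\to0$ in probability and
\[
\sqrt n(\hat\psi-\psi)=\sum_iZ_i(g_0)+o_p(1)\Rightarrow N(0,\sigma_Y^2),
\]
where
\begin{equation}\label{var}
\sigma_Y^2\equiv\lim_{n\to\infty}\frac1n\sum_i\left[\frac{g_i^*(A_i)}{g_{0,i}(A_i)}\{Y_i-Q_i(A_i)\}\right]^2.
\end{equation}
Condition 4 may be omitted. If $\hat g$ is outcome-free, so may Condition 7.
\end{theorem}

For an ordinary propensity fit with bounded weights, no class of candidate propensity scores needs to be introduced.

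\begin{theorem}
Suppose that $\hat g$ is outcome-free and $\max_i\{h_i(\hat g)+h_i(g_0)\}=O_p(1)$. Then the conclusion of Theorem 1 holds under Conditions 1--3 alone, provided the limit \eqref{var} exists.
\end{theorem}

By Condition 1, the weights are bounded in this sense whenever $g_0$ is bounded away from zero on the support of $g^*$. Both theorems are proved in Appendix B.

\section{Discussion}

The route through the functional central limit theorem requires convergence of finite-dimensional distributions and asymptotic tightness. Tightness in turn requires a symmetrization inequality, chaining, and a separate truncation and symmetrization argument for the squared increments. One must then pass from conditional to marginal convergence.

For outcome-free fits, our proof replaces the whole tightness argument by one equality, \eqref{second} below. For arbitrary fits, one symmetrization and one chaining bound remain, since the hypothesis to be used is an entropy integral. The argument for the squared increments becomes the single inequality \eqref{root}. In both cases the normal limit is obtained marginally, and directly with the variance \eqref{var}.

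We have not weakened Conditions 1 and 3. In particular, Condition 3 restricts how far the nuisance fits may adapt to the observed exposures, and it must still be checked for a given learner.

\appendix

\section{Conditions for Theorems 1 and 2}

Let $\|\cdot\|_\infty$ be the maximum absolute value over $i$ and $a$. Let $(\F,\rho)$ be a semimetric space of candidate propensity scores, and put $F_i\equiv\sup_{g\in\F}|Z_i(g)|$ and
\begin{align*}
d_n^2(f,g)&\equiv\sum_i\{Z_i(f)-Z_i(g)\}^2,\\
s_n^2(f,g)&\equiv\frac1n\sum_i\{h_i(f)-h_i(g)\}^2\,\mathrm{Var}(Y_i\mid\gamma_n),\\
Z^A(q)&\equiv\frac1{\sqrt n}\sum_{i,a}\frac{g_i^*(a)}{\hat g_i(a)}\,q_i(a)\{I(A_i=a)-g_{0,i}(a)\}.
\end{align*}
For fixed $f$ and $g$, we have $s_n^2(f,g)=E\{d_n^2(f,g)\mid\gamma_n\}$. We state the conditions of Appendix F of MPL only at the realized $\theta_n$, as we do not need their uniformity in $\theta_n$.

\begin{enumerate}
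\item Consistency: $\|\hat Q-Q\|_\infty+\|\hat g-g_0\|_\infty=o_p(1)$, and
\[
R_n\equiv\frac1n\sum_{i,a}\frac{g_i^*(a)}{\hat g_i(a)}\{g_{0,i}(a)-\hat g_i(a)\}\{Q_i(a)-\hat Q_i(a)\}=o_p(n^{-1/2}).
\]
\item Positivity: the ratios $g_i^*(a)/g_{0,i}(a)$ are finite.
\item Equicontinuity of $Z^A$: $Z^A(q)=o_p(1)$ when $\|q\|_\infty=o_p(1)$.
\item Measurability: the suprema over $\rho(f,g)<\delta$ of signed sums of the increments $Z_i(f)-Z_i(g)$, and of their squares, are measurable.
\item Lindeberg condition: $\sum_iE\{F_i^2I(F_i>\eta)\mid\gamma_n\}=o_p(1)$ for each $\eta>0$.
\item Continuity: $\sup_{\rho(f,g)<\delta_n}s_n^2(f,g)=o_p(1)$ whenever $\delta_n\downarrow0$.
\item Entropy: $\int_0^{\delta_n}\sqrt{\log\mathcal N(\varepsilon,\F,d_n)}\,d\varepsilon=o_p(1)$ whenever $\delta_n\downarrow0$, where $\mathcal N$ is the covering number.
\end{enumerate}

MPL leave four conventions implicit, and we follow their use of each.
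\begin{enumerate}
\item[(i)] Conditions 1 and 3 concern the fit $\hat Q$ that is plugged into \eqref{tmle}. Condition 3 is applied to the random sequence $q=Q-\hat Q$, and only that case is needed.
\item[(ii)] Expectations in Conditions 5 and 6 are conditional on $\gamma_n$, which makes the summands independent.
\item[(iii)] The class $\F$ contains $g_0$ and $\hat g$, and consistency holds in its semimetric: $\rho(\hat g,g_0)=o_p(1)$. This follows from Condition 1 if $\rho$ is the uniform distance or a weaker one. MPL use it when they replace $\hat g$ by $g_0$, and without it Conditions 4--7 would not be tied to the estimator. Theorem 2 does not use it.
\item[(iv)] The limit \eqref{var} exists in probability and is a finite constant, possibly zero.
\end{enumerate}
For quantities that may not be measurable, $o_p(1)$ refers to outer probability.

\section{Proofs}

We use two elementary facts. First, if $V_n\ge0$ has a conditional expectation $U_n=o_p(1)$, then $V_n=o_p(1)$, because $\Pr(V_n>\eta)\le E\min(1,U_n/\eta)$. Second, if $V_n=o_p(1)$, then $\Pr(|V_n|<\delta_n)\to1$ for some constants $\delta_n\downarrow0$.

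\begin{proof}(Theorem 1)
Let $B\equiv\max_iF_i$. For each $\eta>0$ we have $B^2\le\eta^2+\sum_iF_i^2I(F_i>\eta)$. Thus Condition 5, and Condition 6 with (iii), give respectively
\begin{equation}\label{inputs}
E(B^2\mid\gamma_n)=o_p(1),\qquad s_n(\hat g,g_0)=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 1: an identity.}
Put $q=Q-\hat Q$. Add the two equations in \eqref{tmle}, subtract $\psi$, and write $Y_i-\hat Q_i(A_i)=Y_i-Q_i(A_i)+q_i(A_i)$. This gives
\begin{align*}
\sqrt n(\hat\psi-\psi)
&=\sum_iZ_i(\hat g)+\frac1{\sqrt n}\sum_{i,a}\frac{g_i^*(a)}{\hat g_i(a)}\,q_i(a)\{I(A_i=a)-\hat g_i(a)\}\\
&=\sum_iZ_i(\hat g)+Z^A(q)+\sqrt nR_n.
\end{align*}
The last two terms are $o_p(1)$ by Conditions 1 and 3.

\medskip\noindent\emph{Step 2: the limit at $g_0$.}
Write $Z_j=Z_j(g_0)$, so that $\sum_jZ_j^2\to\sigma_Y^2$ and $\max_j|Z_j|\le B\to0$ in probability. Fix $t\in\mathbb R$, and set
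\[
\tilde Z_j\equiv Z_j\,I\Big\{E(B^2\mid\gamma_n)\le1,\ \sum_{l<j}Z_l^2\le\sigma_Y^2+1\Big\},\qquad
T\equiv\prod_j(1+\mathrm it\tilde Z_j).
\]
Separating the last factor with $\tilde Z_j\ne0$, and using $1+u\le e^u$ on the others, gives
\[
E|T|^2\le e^{t^2(\sigma_Y^2+1)}\big(1+t^2E\max_j\tilde Z_j^2\big)\le e^{t^2(\sigma_Y^2+1)}(1+t^2).
\]
The same bound holds for the partial products. Each $\tilde Z_j$ is centered given $\gamma_n,Y_1,\ldots,Y_{j-1}$, so $ET=1$.

With probability tending to one, $\tilde Z_j=Z_j$ for all $j$. Since $\log(1+\mathrm iu)=\mathrm iu+u^2/2+O(|u|^3)$ and $\sum_j|Z_j|^3\le B\sum_jZ_j^2=o_p(1)$, we obtain
\[
\exp\Big(\mathrm it\sum_jZ_j\Big)-e^{-t^2\sigma_Y^2/2}\,T=o_p(1).
\]
The left side is bounded in $L^2$, so its mean tends to zero. Hence $\sum_jZ_j\Rightarrow N(0,\sigma_Y^2)$.

\medskip\noindent\emph{Step 3: replacing $\hat g$ by $g_0$.}
Put $x_i(g)\equiv Z_i(g)-Z_i(g_0)$ and $S(g)\equiv\sum_ix_i(g)$. It remains to show that $S(\hat g)=o_p(1)$. If $\hat g$ is outcome-free, the $x_i(\hat g)$ are independent and centered given $\gamma_n$, so
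\begin{equation}\label{second}
E\{S(\hat g)^2\mid\gamma_n\}=s_n^2(\hat g,g_0)=o_p(1).
\end{equation}
This completes the proof for outcome-free fits.

\medskip\noindent\emph{Step 4: propensity fits that use the outcomes.}
Given $\gamma_n$, draw an independent copy $Y_1',\ldots,Y_n'$ of the outcomes. Primes denote quantities computed from this copy, but $\hat g$ is still fitted to the original data. Let $\|\cdot\|$ be Euclidean length in $\mathbb R^n$. Given the original data, both $S'(\hat g)^2$ and $\|x'(\hat g)\|^2$ have mean $s_n^2(\hat g,g_0)$, just as in \eqref{second}. Therefore
\begin{equation}\label{ghost}
S'(\hat g)=o_p(1),\qquad\|x'(\hat g)\|=o_p(1).
\end{equation}
We transfer these to the original outcomes, first the length and then the sum.

Let $\Av$ be the average over the $2^n$ ways of swapping some of the pairs $(Y_i,Y_i')$. Swaps preserve the joint law, so $\Av$ is conditional expectation given the swap-invariant events. They leave unchanged
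\[
M\equiv2\max(B,B')=o_p(1),\qquad D\equiv\{d_n^2+(d_n')^2\}^{1/2},\qquad N(\varepsilon)\equiv\mathcal N(\varepsilon,\F,D).
\]
The intersection of a $d_n$-ball and a $d_n'$-ball of radius $\varepsilon$ has $D$-diameter below $3\varepsilon$. Hence $N(3\varepsilon)\le\mathcal N(\varepsilon,\F,d_n)\,\mathcal N(\varepsilon,\F,d_n')$, and Condition 7 gives
\begin{equation}\label{entropy}
J(\delta_n)\equiv\int_0^{\delta_n}\sqrt{\log\{2N(\varepsilon)\}}\,d\varepsilon=o_p(1)\quad\text{whenever }\delta_n\downarrow0.
\end{equation}
In particular, with probability tending to one, all the nets below are finite.

\smallskip\noindent\emph{The length.}
Let $L(g)\equiv\|x(g)\|-\|x'(g)\|$. For fixed $g$,
\[
|L(g)|\,D(g,g_0)\le\Big|\sum_i\{x_i(g)^2-x_i'(g)^2\}\Big|.
\]
Swaps attach independent fair signs to these summands, and $|x_i(g)|,|x_i'(g)|\le M$. Thus
\begin{equation}\label{root}
\Av\{L(g)^2\}\le\frac{\sum_i\{x_i(g)^2-x_i'(g)^2\}^2}{\sum_i\{x_i(g)^2+x_i'(g)^2\}}\le M^2,
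\end{equation}
with $L(g)=0$ if the denominator vanishes. Since $|L(f)-L(g)|\le2D(f,g)$, summing \eqref{root} over a minimal $\varepsilon$-net yields
\[
\Av\sup_g|L(g)|\le2\varepsilon+M\sqrt{N(\varepsilon)}.
\]
Choose $m_n\downarrow0$ in $(0,1)$ with $\Pr(M\le m_n)\to1$, and take $\varepsilon=\{\log(1/m_n)\}^{-1/2}$. By \eqref{entropy}, with probability tending to one we have $\varepsilon\sqrt{\log N(\varepsilon)}\le J(\varepsilon)\le1$, so that $N(\varepsilon)\le1/m_n$ and the last bound is at most $2\varepsilon+\sqrt{m_n}$. Hence $L(\hat g)=o_p(1)$. By \eqref{ghost}, $D(\hat g,g_0)=o_p(1)$, so we may fix $\delta_n\downarrow0$ with $\Pr\{D(\hat g,g_0)\le\delta_n\}\to1$.

\smallskip\noindent\emph{The sum.}
If $e$ is a vector of independent fair signs and $u$ ranges over at most $m$ vectors of length at most $r$, then
\begin{equation}\label{max}
E\max_u|e\cdot u|\le r\sqrt{2\log(2m)}.
\end{equation}
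Indeed, Jensen's inequality and $\cosh v\le\exp(v^2/2)$ give $\exp(\lambda E\max_u|e\cdot u|)\le2m\exp(\lambda^2r^2/2)$, and we optimize over $\lambda>0$.

Let $\Delta\equiv S-S'$. Under swaps, $\Delta(f)-\Delta(g)$ has the form $e\cdot u$ with $\|u\|\le2D(f,g)$. Put $r_k=2^{-k}\delta_n$. For $g$ with $D(g,g_0)\le\delta_n$, let $\pi_0g=g_0$, and for $k\ge1$ let $\pi_kg$ be a nearest point in a minimal $r_k$-net. As $\Delta(g_0)=0$ and $\Delta$ is $D$-continuous,
\[
\Delta(g)=\sum_{k\ge1}\{\Delta(\pi_kg)-\Delta(\pi_{k-1}g)\}.
\]
At level $k$ there are at most $N(r_k)^2$ pairs $(\pi_kg,\pi_{k-1}g)$, each at distance at most $3r_k$. By \eqref{max} and \eqref{entropy},
\[
\Av\sup_{D(g,g_0)\le\delta_n}|\Delta(g)|\le12\sum_{k\ge1}r_k\sqrt{\log\{2N(r_k)\}}\le24J(\delta_n)=o_p(1).
\]
It follows that $|\Delta(\hat g)|\,I\{D(\hat g,g_0)\le\delta_n\}=o_p(1)$, and hence $S(\hat g)=\Delta(\hat g)+S'(\hat g)=o_p(1)$, as required.

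The suprema in this step appear only inside the finite average $\Av$, as upper bounds for statistics evaluated at $\hat g$. Their measurability is therefore immaterial, and Condition 4 was not used.
\end{proof}

\begin{proof}(Theorem 2)
Steps 1--3 use Conditions 5 and 6 only through \eqref{inputs}, where $B$ can be any upper bound for $\max_i|Z_i(g_0)|$. Let the outcomes lie in an interval of length $c$, and let $K\equiv\max_i\{h_i(\hat g)+h_i(g_0)\}$. Since $K$ is a function of $\gamma_n$ and is $O_p(1)$, the first part of \eqref{inputs} holds with $B=cK/\sqrt n$.

The difference $|h_i(\hat g)-h_i(g_0)|$ is at most $K$, and also at most $K\|\hat g-g_0\|_\infty/g_{0,i}(A_i)$. Multiplying these bounds gives
\[
s_n^2(\hat g,g_0)\le c^2K^2\,\|\hat g-g_0\|_\infty\,\frac1n\sum_i\frac1{g_{0,i}(A_i)}.
\]
Each $1/g_{0,i}(A_i)$ has mean at most $2$ given $\theta_n$, so the average is $O_p(1)$. Condition 1 now gives the second part of \eqref{inputs}.
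\end{proof}

\end{document}
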